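\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[hmargin=3.5cm,vmargin=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Th}[subsubsection]{Theorem}
\newtheorem{Pro}[subsubsection]{Proposition}
\newtheorem{Le}[subsubsection]{Lemma}
\newtheorem{Cor}[subsubsection]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\Proof}{\noindent\textbf{Proof:} }
\newcommand{\Remark}{\medskip\noindent\textbf{Remark:} }

\begin{document}

\title{The period of a convex set\\ in Cramér's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu_n$ be the law of the mean of $n$ i.i.d. random vectors of law $\mu$, and let $C$ be a measurable convex set. The sequence $n^{-1}\log\mu_n(C)$ may have no limit. In finite dimension an affine subspace is always responsible. We show that this is false in infinite dimension. Every infinite-dimensional separable Banach space carries a mixture of two log-concave laws which charges no closed hyperplane, gives mass $0$ or $1$ to every Borel affine subspace, and has no limit on some compact convex set. A version in $\ell^\infty$ disproves a criterion of Petit, whether its hyperplanes are taken closed or measurable. We then prove a lower bound in any measurable vector space: if $m\geqslant2$, $\varepsilon>0$ and $\mu_m(C)\geqslant(1-1/m)^{m-1}+\varepsilon$, then $\mu_n(C)\geqslant\delta(m,\varepsilon)\,\mu_m(C)^{n/m}>0$ for all $n\geqslant3m^2$. The threshold is optimal for every $m$. Finally, every failure of the limit comes from a periodic real random walk whose steps are a possibly nonlinear function of the vectors, and there is no failure for a log-concave law on a separable Fréchet space.
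\end{abstract}

\renewcommand{\abstractname}{Résumé}
\begin{abstract}
Soient $\mu_n$ la loi de la moyenne de $n$ vecteurs i.i.d. et $C$ un convexe mesurable. Dans tout espace de Banach séparable de dimension infinie, la suite $n^{-1}\log\mu_n(C)$ peut ne pas avoir de limite pour un convexe compact, bien que la loi ne charge aucun hyperplan fermé et vérifie la loi du tout ou rien sur les sous-espaces affines boréliens. En revanche, dans tout espace vectoriel mesurable, la limite existe dès que $\mu_m(C)>(1-1/m)^{m-1}$ pour un $m\geqslant2$, et ce seuil est optimal. Tout défaut de convergence provient d'une marche aléatoire réelle périodique. Il n'y en a pas pour une loi log-concave sur un espace de Fréchet séparable.
\end{abstract}

\section{Introduction}

Let $\mu_n$ be the law of the mean of $n$ independent random vectors of law $\mu$. The subadditive approach to Cramér's theorem starts from the existence of
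\begin{equation}\label{lim}
\lim_{n\to\infty}\frac1n\log\mu_n(C)
\end{equation}
for open convex sets $C$; see Bahadur and Zabell \cite{BaZ79} and Cerf \cite{Cer07}. Petit \cite{Pet11} developed this approach in measurable locally convex spaces and showed that, for a convex-tight law, the large deviation upper bound holds on all measurable convex sets. The limit (\ref{lim}) does not extend so far, since the simple random walk returns to $0$ only at even times. In Section 7.5 of his paper, Petit introduces an integer $k_C$ measuring this defect, which we call the \emph{period} of $C$, and asks for which sets the limit exists. He states two sufficient conditions. In finite dimension, $\mu$ should not charge two distinct parallel hyperplanes (Proposition 7.5.2). In any dimension, $\mu$ should charge no hyperplane and $C$ should have an internal point (Proposition 7.5.1). We know of no later work on this question; the sequel \cite{Pet19} is about the identification of the entropy.

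\medskip

Both conditions suggest that periodicity is a linear phenomenon. In finite dimension this is right: every convex set has the period of an affine subspace. Our first result is that it is wrong in infinite dimension. We construct laws for which the limit exists on every measurable affine subspace, no measurable hyperplane is charged, and a compact convex set has any prescribed period. In $\ell^\infty$ with its weak-$*$ topology this set is the unit ball, so that Proposition 7.5.1 of \cite{Pet11} does not hold. The main theorems of that paper do not depend on it.

\medskip

We then look for what can replace the linear conditions. The size of a single probability turns out to be enough: a convex set is not periodic as soon as
$$
\mu_m(C)>\Big(1-\frac1m\Big)^{m-1}
$$
for some $m\geqslant2$. This threshold is exact for each $m$, and above it there is a lower bound on $\mu_n(C)$, for $n\geqslant3m^2$, with a constant independent of the space, the law and the set. We also describe all periodic convex sets. Each is subordinate to the returns to $0$ of a periodic real random walk, provided that the steps of the walk are allowed to be a nonlinear function of the vectors. We deduce that a log-concave law on a separable Fréchet space has no periodic convex set. Our example, a mixture of two such laws, is minimal in this sense.

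\medskip

The proofs go as follows. The example uses the fact that the supremum norm is almost surely additive on positive combinations of independent uniform points of an infinite-dimensional cube. For the other results we consider the random hypergraph of the subsamples whose mean lies in $C$. A duplication argument in the manner of Erd\H{o}s \cite{Erd64} reduces the positivity of $\mu_n(C)$ to finding an integer point in the cone spanned by the edges. We find that point by the Lagrangian method of Motzkin and Straus \cite{MoS65}, in the hypergraph form used by Frankl and Rödl \cite{FrR84}.

\medskip

The closest earlier results on the threshold are therefore combinatorial. For $m=2$ and $m=3$, its values $1/2$ and $4/9$ can be deduced from Mantel's theorem and from the theorem of Füredi, Pikhurko and Simonovits \cite{FPS03} on the hypergraph $\{abc,ade,bde,cde\}$. The Turán densities of long tight cycles of length not divisible by $m$ are $2\sqrt3-3$ for $m=3$ \cite{KLP24} and $1/2$ for $m=4$ \cite{San24}. They give sufficient conditions which are not sharp for our problem, where the value for $m=4$ is $27/64$. Sankar's description by colourings of the hypergraphs avoiding such cycles is an analogue of our description of periodic sets. The limiting constant $1/e$ also occurs in anti-concentration inequalities for polynomials \cite{FKS19}.

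\section{Setting}

\subsection{Empirical means and period}

A \emph{measurable vector space} is a real vector space $X$ with a $\sigma$-algebra $\mathcal F$ for which the addition $(X^2,\mathcal F^{\otimes2})\to(X,\mathcal F)$ and the dilations are measurable. The measurable locally convex spaces of \cite{Pet11} are of this kind. They include separable Fréchet spaces, which always carry their Borel $\sigma$-algebra. They also include $\ell^\infty$ with the topology $\sigma(\ell^\infty,\ell^1)$ and the cylindrical $\sigma$-algebra, which is generated by the coordinates. This is the only structure that we put on $\ell^\infty$.

Let $(X_j)_{j\geqslant1}$ be independent with law $\mu$, and let $\mu_n$ be the law of $\Xb_n=(X_1+\dots+X_n)/n$. If $C\in\mathcal F$ is convex, then
\begin{equation}\label{super}
\mu_{m+n}(C)\geqslant\mu_m(C)\,\mu_n(C).
\end{equation}
Thus $\mathcal N(C)=\{n\geqslant1\,;\,\mu_n(C)>0\}$ is stable under addition. The \emph{period} $k_C$ is its greatest common divisor, with $k_C=\infty$ if it is empty. We say that $C$ is \emph{periodic} if $1<k_C<\infty$.

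The limit (\ref{lim}) exists in $[-\infty,0]$ if and only if $C$ is not periodic. Indeed, if $k_C=1$, then $\mathcal N(C)$ contains all large integers, and the sequence converges to its supremum by the subadditive lemma. If $k_C=\infty$, the sequence is constant. Otherwise its lower limit is $-\infty$, while its upper limit is finite by (\ref{super}).

\subsection{The hypergraph of a convex set}

A \emph{hypergraph} is a set $H$ of nonempty finite sets of positive integers, called edges. It is \emph{$m$-uniform} if all its edges have $m$ elements. We write $1_e$ for the indicator vector of $e$, $1_v$ for $1_{\{v\}}$, and $\cone(H)$ for the set of finite nonnegative combinations of the vectors $1_e$, $e\in H$. The \emph{total} of a finitely supported vector is the sum of its coordinates. To $\mu$ and $C$ we attach the random hypergraph
$$
\HH=\Big\{e\,;\ \frac1{\card e}\sum_{j\in e}X_j\in C\Big\}.
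$$

\section{The limit for convex sets}

\subsection{Statement of the main results}

Let $B$ be the closed unit ball of $\ell^\infty$. It is measurable, compact, convex and symmetric. It is also absorbing, which means that $0$ is an internal point of $B$.

\begin{Th}\label{example}
Let $(\eta_j)_{j\geqslant1}$ be i.i.d. with values in $(-1,1)$. There is a symmetric probability $\mu$ on $\ell^\infty$, with $\mu(2B)=1$ and with $0$ in its support, such that\\
$\bullet$ for every measurable affine subspace $L$, either $\mu_n(L)=0$ for all $n$, or $\mu_n(L)=1$ for all $n$;\\
$\bullet$ every measurable affine hyperplane is $\mu$-null;\\
$\bullet$ for all $n\geqslant1$,
$$
\mu_n(B)=\PP(\eta_1+\dots+\eta_n=0).
$$
\end{Th}

A probability $\mu$ on a separable Fréchet space is \emph{log-concave} if $\mu((1-t)K+tK')\geqslant\mu(K)^{1-t}\mu(K')^t$ for all compact sets $K,K'$ and all $t\in(0,1)$.

\begin{Cor}\label{banach}
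Every infinite-dimensional separable Banach space contains a symmetric compact convex set $K$ and carries a probability $\mu$, the average of two compactly supported symmetric log-concave laws, with the following properties. For every Borel affine subspace $L$, the sequence $(\mu_n(L))_{n\geqslant1}$ is identically $0$ or identically $1$; every closed hyperplane is $\mu$-null; and
$$
\liminf_{n\to\infty}\frac1n\log\mu_n(K)=-\infty,\qquad\limsup_{n\to\infty}\frac1n\log\mu_n(K)=0.
$$
\end{Cor}

The next two theorems need no topology. For $m\geqslant2$, put
$$
c_m=\Big(1-\frac1m\Big)^{m-1}>\frac1e .
$$

\begin{Th}[Lower bound]\label{threshold}
For all $m\geqslant2$ and $\varepsilon>0$ there is $\delta=\delta(m,\varepsilon)>0$ with the following property. If $\mu$ is a probability on a measurable vector space and $C$ is a measurable convex set with $\mu_m(C)\geqslant c_m+\varepsilon$, then
$$
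\forall n\geqslant3m^2\qquad\mu_n(C)\geqslant\delta\,\mu_m(C)^{n/m}.
$$
In particular, the limit \textup{(\ref{lim})} exists. On the other hand, for every $m\geqslant2$ there are $\mu$ and $C$ with $\mu_m(C)=c_m$ and $k_C=m$. One can take for $C$ a point of $\R$, or the ball $B$ with one of the laws of Theorem \ref{example}.
\end{Th}

\begin{Th}[Origin of the period]\label{walk}
Let $\mu$ be a probability on a measurable vector space $X$, and let $C$ be a measurable convex set with $k_C<\infty$. There is a measurable function $\varphi:X\to\R$ with countable range such that, for all $n\geqslant1$,

\medskip
\textup{\textsf{(W$_1$)}} almost surely on $\{\Xb_n\in C\}$, one has $\varphi(X_1)+\dots+\varphi(X_n)=0$;

\medskip
\textup{\textsf{(W$_2$)}} if $x_1,\dots,x_n\in X$ and $\varphi(x_1)+\dots+\varphi(x_n)=0$, then $k_C$ divides $n$.

\medskip\noindent
Thus $k_C$ is the period of $\{0\}$ for the law of $\varphi(X_1)$.
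\end{Th}

Conversely, if some $\varphi$ satisfies \textsf{(W$_1$)} and satisfies \textsf{(W$_2$)} with an integer $k\geqslant2$ in place of $k_C$, then $k$ divides $k_C$. The theorem therefore characterizes the convex sets on which the limit fails.

\begin{Th}\label{logconc}
If $\mu$ is a log-concave probability on a separable Fréchet space, the limit \textup{(\ref{lim})} exists for every Borel convex set.
\end{Th}

\subsection{Examples and applications}

$\bullet$ \textbf{Prescribed return times.} Every nonempty set of positive integers which is stable under addition equals $\mathcal N(B)$ for a law of Theorem \ref{example}. Such a set has finitely many generators $n_1,\dots,n_r$. Take $\eta_j=c(\xi_j-1)$, where $\xi_j$ is uniform on $\{0,n_1,\dots,n_r\}$ and $c>0$ is small. Then $\mu_n(B)=\PP(\xi_1+\dots+\xi_n=n)$, which is positive exactly when $n$ is a sum of generators.

\medskip\noindent
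$\bullet$ \textbf{Periodic sets are small.} If $C$ is periodic, Theorem \ref{threshold} gives $\mu_n(C)\leqslant c_n$ for all $n\geqslant2$. Moreover, the variable $\varphi(X_1)$ of Theorem \ref{walk} is not constant, since it never vanishes and some sum of its copies does. The Kolmogorov--Rogozin inequality \cite{Rog61} then gives $\mu_n(C)=O(n^{-1/2})$, with a constant depending on $\mu$ and $C$. This order is attained in Theorem \ref{example} when $\eta_1$ is uniform on $\{-1/2,1/2\}$.

\medskip\noindent
$\bullet$ \textbf{Rare events.} If $\nu\ll\mu$, then $\nu_n\ll\mu_n$. So the limit (\ref{lim}) exists for $\mu$ as soon as $\nu_m(C)>c_m$ for some $m\geqslant2$ and some probability $\nu\ll\mu$, for instance a tilt of $\mu$.

\section{Questions of measurability}

\subsection{Measurable affine subspaces of $\ell^\infty$}

The two lemmas below are known, and we include their short proofs. The first is the zero--one law for products of atomless measures (see \cite{HoJ77}). The second goes back to Christensen \cite{Chr71}.

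\begin{Le}\label{zeroone}
Let $\Gamma$ be countable, and let $U=(U(i))_{i\in\Gamma}$ have independent coordinates, uniform on $[-1,1]$. Let $L$ be a measurable affine subspace of $\ell^\infty(\Gamma)$ with $\PP(U\in L)>0$. Then $L$ is a linear subspace containing the finitely supported vectors, and $\PP(1_AU\in L)=1$ for every $A\subset\Gamma$.
\end{Le}

\Proof For each $i$, Fubini's theorem gives two distinct points of $L$ which differ only at $i$. Hence $L$ is invariant under finitely supported translations, and $\PP(U\in L)=1$ by Kolmogorov's zero--one law. The vector $1_AU$ is the midpoint of $U$ and $(1_A-1_{\Gamma\setminus A})U$, which have the same law, so it lies in $L$ almost surely. Taking $A=\emptyset$ gives $0\in L$.\qed

\begin{Le}\label{hyperplane}
No measurable linear hyperplane of $\ell^\infty$ contains all the finitely supported vectors.
\end{Le}

\Proof Suppose that $L=\ker f$ is such a hyperplane, and choose $h$ with $f(h)=1$. The function $F(A)=f(1_Ah)$ on $\{0,1\}^\N$ has the Borel graph $\{(A,t)\,;\,1_Ah-th\in L\}$, so it is Borel \cite[14.12]{Kec95}. It is invariant under finite modifications of $A$. By the topological zero--one law \cite[8.47]{Kec95}, it equals a constant $c$ on a comeagre set.

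For $r\geqslant2$ and $j\leqslant r$, the map $\omega\mapsto\omega^{-1}(j)$ from $\{1,\dots,r\}^\N$ to $\{0,1\}^\N$ is continuous and open, so it pulls comeagre sets back to comeagre sets. Hence $\N$ has a partition into $r$ sets at each of which $F=c$. This gives $rc=f(h)=1$, which cannot hold for both $r=2$ and $r=3$.\qed

\subsection{On the hypothesis that no hyperplane is charged}

The proof of \cite[Proposition 7.5.1]{Pet11} treats hyperplanes as measurable sets. We therefore read its hypothesis as bearing on closed hyperplanes or, more strongly, on all measurable ones. Theorem \ref{example} contradicts the proposition under both readings. One cannot require all algebraic hyperplanes to be negligible, because an infinite-dimensional space is covered by the kernels of any sequence of distinct coordinate forms of a Hamel basis.

The step that fails is the assertion preceding the proposition, that the limit exists if an internal point of $C$ lies in the closed convex hull of the support. In our example $0$ is an internal point of $B$ and lies in the support. But the support refers to the topology of the space, for which the gauge of $B$ is not continuous.

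\section{Proofs of the main results}

\subsection{The example}

\noindent\textbf{Proof of Theorem \ref{example}:} Let $U_j(i)$, for $j\geqslant1$ and $i\in\N$, be uniform on $[-1,1]$, independent of each other and of $(\eta_j)$. Let $\mu$ be the common law of the vectors $X_j$ defined by
$$
X_j(i)=\big(1+(-1)^i\eta_j\big)\,U_j(i).
$$
It is symmetric and $\mu(2B)=1$. On $2B$ the topology is that of pointwise convergence, so $0$ is in the support.

The weights $1\pm\eta_j$ are positive. Given $(\eta_j)$, the even coordinates of $\Xb_n$ are i.i.d., and their absolute value has essential supremum $1+\overline\eta_n$, where $\overline\eta_n=(\eta_1+\dots+\eta_n)/n$. The same holds for the odd coordinates with $1-\overline\eta_n$. Hence
$$
\|\Xb_n\|_\infty=1+|\overline\eta_n|\qquad\text{almost surely,}
$$
which proves the third point.

Now let $L$ be a measurable affine subspace with $\mu_n(L)>0$ for some $n$. By Fubini's theorem, there are $t_1,\dots,t_n\in(-1,1)$ such that $\PP(\Phi(U_1,\dots,U_n)\in L)>0$, where $\Phi$ is the linear map
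$$
\Phi(u_1,\dots,u_n)(i)=\frac1n\sum_{j=1}^n\big(1+(-1)^it_j\big)u_j(i).
$$
Apply Lemma \ref{zeroone} to $\Phi^{-1}(L)$, with $\Gamma=\{1,\dots,n\}\times\N$. It follows that $L$ is linear and contains the finitely supported vectors. The choices $A=\{1\}\times2\N$ and $A=\{1\}\times(2\N+1)$ show that $L$ almost surely contains $1_{2\N}U_1$ and $1_{2\N+1}U_1$. Since $X_1$ is a linear combination of these two vectors, $\mu(L)=1$, and so $\mu_r(L)=1$ for all $r$. By Lemma \ref{hyperplane}, $L$ is not a hyperplane.\qed

\medskip
\noindent\textbf{Proof of Corollary \ref{banach}:} By Markushevich's theorem, the space has a biorthogonal system $(y_i,y_i^*)_{i\in\N}$ in which the $y_i$ have dense span. Normalize it by $\|y_i\|=2^{-i}$, and put $Tx=\sum_ix(i)y_i$ for $x\in\ell^\infty$. The map $T$ is linear, injective, measurable and continuous on bounded sets, and it has dense range.

Take $K=T(B)$, and take the image under $T$ of the law above, with $\eta_1$ uniform on $\{-1/2,1/2\}$. The preimage of a Borel affine subspace is empty or is a measurable affine subspace. The preimage of a closed hyperplane is a measurable hyperplane. The probability $\mu_n(K)$ is $0$ for odd $n$ and $2^{-n}\binom n{n/2}$ for even $n$. Finally, given $\eta_1$, the law of $TX_1$ is a weak limit of linear images of uniform laws on finite-dimensional cubes, so it is log-concave \cite{Bor74}.\qed

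\subsection{Duplication lemma}

From now on, $\mu$ is a probability on a measurable vector space and $C$ is a measurable convex set.

\begin{Le}\label{dup}
Let $H$ be a finite hypergraph. If $\cone(H)$ contains an integer vector of total $n\geqslant1$, then
$$
\mu_n(C)\geqslant\PP(H\subset\HH)^{2^n}.
$$
\end{Le}

\Proof Write the vector as $a=\sum_{e\in H}t_e1_e$. Deleting edges only increases $\PP(H\subset\HH)$, so we may assume that all the $t_e$ are positive. Then $a_v\geqslant1$ on the union $V$ of the edges. Take $n$ independent vectors $X_{v,i}$ of law $\mu$, with $v\in V$ and $1\leqslant i\leqslant a_v$. Let $E$ be the event that
$$
\frac1{\card e}\sum_{v\in e}X_{v,\sigma(v)}\in C\qquad\text{for all }e\in H\text{ and all }\sigma\in\prod_{v\in V}\{1,\dots,a_v\}.
$$
We pass from $\{H\subset\HH\}$ to $E$ by treating the vertices one at a time, each time requiring the current event to hold for $a_v$ independent copies of $X_v$. Conditionally on the other variables, this raises the probability to the power $a_v$. By Jensen's inequality,
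$$
\PP(E)\geqslant\PP(H\subset\HH)^{\prod_va_v}\geqslant\PP(H\subset\HH)^{2^n}.
$$
Let $Z_v$ be the mean of $X_{v,1},\dots,X_{v,a_v}$, and let $Z_e$ be the mean of the $Z_v$, $v\in e$. On $E$, averaging over $\sigma$ shows that $Z_e\in C$ for all $e\in H$. The mean of the $n$ vectors is
$$
\frac1n\sum_{v\in V}a_vZ_v=\sum_{e\in H}\frac{t_e\card e}{n}\,Z_e .
$$
This is a convex combination, so it lies in $C$.\qed

\subsection{Lower bound}

\begin{Le}\label{binom}
If $0<j<m$ and $p\in[0,1]$, then $\binom mjp^j(1-p)^{m-j}\leqslant c_m$.
\end{Le}

\Proof The maximum over $p$ is $b_j=\binom mjj^j(m-j)^{m-j}/m^m$. We have $b_1=c_m$ and $b_j=b_{m-j}$. If $1\leqslant j\leqslant l$, where $l=m-j-1$, then $b_{j+1}/b_j=(1+1/j)^j/(1+1/l)^l\leqslant1$.\qed

\begin{Pro}\label{integer}
Let $m\geqslant2$, and let $H$ be an $m$-uniform hypergraph on $\{1,\dots,M\}$ with $m!\card H>c_mM^m$. For every $n\geqslant3m^2$, $\cone(H)$ contains an integer vector of total $n$.
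\end{Pro}

\Proof Let $w$ maximize the polynomial
$$
P(w)=m!\sum_{e\in H}\prod_{v\in e}w_v
$$
over the probability vectors on $\{1,\dots,M\}$, and put $\Lambda=P(w)$. The uniform vector shows that $\Lambda>c_m>1/3$. Delete the vertices of weight zero and the edges containing them, and call $V$ the set of remaining vertices.

For $v\in V$, let $H_v=\{e\setminus\{v\}\,;\,v\in e\in H\}$. At the maximum, the derivatives $\partial_vP(w)$, $v\in V$, are equal, and by Euler's identity their value is $m\Lambda$. That is,
$$
\forall v\in V\qquad(m-1)!\sum_{f\in H_v}\prod_{u\in f}w_u=\Lambda>\frac13 .
$$
The left-hand side is the probability that $m-1$ independent draws from $w$ form a set belonging to $H_v$. Let $G$ be the graph on $V$ in which distinct $u$ and $v$ are adjacent if $H_u\cap H_v\neq\emptyset$. By the last inequality, \emph{among any three vertices of $G$, two are adjacent}. So either $G$ is connected with diameter at most $3$, or $G$ is the disjoint union of two complete graphs.

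Say that $z\in\R^V$ \emph{costs at most $q$} if $z+Q\in\cone(H)$ for some sum $Q$ of at most $q$ vectors $1_e$, $e\in H$, repetitions being allowed. We use three rules.
\begin{itemize}
\item Costs are subadditive, and $1_e$ costs $0$ for $e\in H$.
\item Multiplication by $t\in[0,1]$ does not increase the cost, because $tz+Q=t(z+Q)+(1-t)Q$.
\item If $u$ and $v$ are adjacent, then $1_v-1_u$ costs at most $1$, because it equals $1_{f\cup\{v\}}-1_{f\cup\{u\}}$ for $f\in H_u\cap H_v$.
\end{itemize}
It suffices to find an integer vector $z$ of cost at most $3(m-1)$ whose total lies in $[0,2m)$ and is congruent to $n$ modulo $m$. Indeed, $z+Q$ is then an integer vector of $\cone(H)$ whose total is congruent to $n$ and less than $2m+3m(m-1)\leqslant n$. Adding copies of an edge brings the total to $n$.

\medskip
$\bullet$ Suppose that $G$ is connected. Take $e\in H$ and $v\in e$. The vector
$$
m1_v=1_e+\sum_{u\in e\setminus\{v\}}(1_v-1_u)
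$$
costs at most $3(m-1)$. So does $r1_v$ for every $r\in\{0,\dots,m-1\}$, as required.

\medskip
$\bullet$ Suppose that $G$ consists of two complete graphs, on $V_0$ and $V_1$. Every vertex lies in an edge, since $H_v\neq\emptyset$. If all the edges had the same number $j$ of vertices in $V_1$, we would therefore have $0<j<m$ and
$$
\Lambda\leqslant\binom mjw(V_1)^jw(V_0)^{m-j}\leqslant c_m
$$
by Lemma \ref{binom}, which is false. So there are edges $e,e'$ with $j=\card(e\cap V_1)<j'=\card(e'\cap V_1)$. Choose $u\in e\cap V_0$ and $v\in e'\cap V_1$, and put
$$
y=j1_v+(m-j)1_u,\qquad y'=j'1_v+(m-j')1_u .
$$
We get $y$ from $1_e$ by replacing each vertex other than $u$ by whichever of $u,v$ lies in its component. Hence $y$ costs at most $m-1$. Starting from $e'$, which contains $v$, we see that the same holds for $y'$.

Let $r\in\{m,\dots,2m-1\}$ be congruent to $n$. The interval $[rj/m,rj'/m]$ has length at least $1$, so it contains an integer $i$. Then
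$$
z=i1_v+(r-i)1_u=ty+t'y'
$$
with $t,t'\geqslant0$ and $t+t'=r/m<2$. This integer vector has total $r$ and costs at most $(\lceil t\rceil+\lceil t'\rceil)(m-1)\leqslant3(m-1)$.\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{threshold}:} We may assume $\varepsilon\leqslant1$. Put $M=\lceil m^2/\varepsilon\rceil$, and let $\HH_M$ be the set of edges of $\HH$ which have $m$ elements and are contained in $\{1,\dots,M\}$. The variable $Z=m!\card\HH_M/M^m$ lies in $[0,1]$, and
$$
\mathbb E(Z)=\mu_m(C)\prod_{i=0}^{m-1}\Big(1-\frac iM\Big)\geqslant\mu_m(C)-\frac{m^2}{2M}\geqslant c_m+\frac\varepsilon2 .
$$
Hence $\PP(Z>c_m)\geqslant\varepsilon/2$. As $\HH_M$ takes at most $2^{M^m}$ values, some hypergraph $H$ satisfying the hypothesis of Proposition \ref{integer} has
$$
\PP(H\subset\HH)\geqslant\beta:=\varepsilon\,2^{-1-M^m}.
$$
Write $n\geqslant3m^2$ as $n_0+qm$, with $q\geqslant0$ and $3m^2\leqslant n_0\leqslant4m^2$. Proposition \ref{integer} and Lemma \ref{dup} give $\mu_{n_0}(C)\geqslant\delta:=\beta^{2^{4m^2}}$. By (\ref{super}),
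$$
\mu_n(C)\geqslant\delta\,\mu_m(C)^q\geqslant\delta\,\mu_m(C)^{n/m}.
$$

For optimality, let the $\xi_j$ be independent Bernoulli variables of parameter $1/m$, and put $\eta_j=\xi_j-1/m\in(-1,1)$. Then $\PP(\eta_1+\dots+\eta_n=0)$ vanishes unless $m$ divides $n$, and equals $c_m$ for $n=m$. This is the example in $\R$, and Theorem \ref{example} transfers it to $B$.\qed

\Remark The exponent $n/m$ is optimal as well. For a Bernoulli law of parameter $p$ close to $1$ and $C=\{1\}$, one has $\mu_n(C)=p^n$.

\subsection{Origin of the period}

\noindent\textbf{Proof of Theorem \ref{walk}:} If $k_C=1$, take $\varphi=0$. We assume $k_C\geqslant2$, so that $\mu(C)=0$. The idea is to identify two points when they can replace each other in a sample whose mean lies in $C$.

\medskip
$\bullet$ \emph{A countable partition.} Let $E_n\subset X^n$ be the set of $n$-tuples whose mean lies in $C$. There is a countably generated $\sigma$-algebra $\mathcal F_0\subset\mathcal F$ such that $E_n\in\mathcal F_0^{\otimes n}$ for all $n$. Define
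$$
g(x)=\big(2^{-n}1_{E_n}(x,\cdot)\big)_{n\geqslant2}\ \in\ \bigoplus_{n\geqslant2}L^2\big(X^{n-1},\mathcal F_0^{\otimes(n-1)},\mu^{\otimes(n-1)}\big).
$$
This Hilbert space is separable. The map $g$ is weakly measurable by Fubini's theorem, hence Borel measurable. Let $S$ be the support of the law of $g(X_1)$; it has full measure.

On $S\setminus\{0\}$, consider the equivalence relation generated by $\langle h,h'\rangle>0$. Its classes are relatively open, so there are countably many. Let $I$ be the set of classes together with an extra symbol $*$. Let $\iota(x)$ be the class of $g(x)$ if $g(x)\in S\setminus\{0\}$, and let $\iota(x)=*$ otherwise. The map $\iota$ is measurable, and Fubini's theorem gives
\begin{equation}\label{star}
\forall n\geqslant1\qquad\PP\big(\Xb_n\in C,\ \iota(X_1)=*\big)=0 .
\end{equation}

$\bullet$ \emph{The function $\varphi$.} Let $\Q^{(I)}$ be the space of finitely supported rational vectors on $I$. The \emph{type} of $(x_1,\dots,x_n)$ is $\sum_j1_{\iota(x_j)}\in\Q^{(I)}$. Let $\mathcal T$ be the set of vectors $a$ such that, for some $n$, there is positive probability that $\Xb_n\in C$ and $(X_1,\dots,X_n)$ has type $a$. Let $W$ be the rational span of $\mathcal T$. Since $\Q^{(I)}/W$ has countable dimension, there is a $\Q$-linear map $\psi:\Q^{(I)}\to\R$ with kernel $W$. Put
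$$
\varphi(x)=\psi(1_{\iota(x)}).
$$
Then $\sum_j\varphi(x_j)=0$ if and only if the type of $(x_1,\dots,x_n)$ lies in $W$. As there are countably many types, \textsf{(W$_1$)} holds. For \textsf{(W$_2$)}, we must show that $k_C$ divides the total of every type lying in $W$.

\medskip
$\bullet$ \emph{A typical sample.} The following properties hold almost surely.
\begin{enumerate}
\item[(i)] Every finite hypergraph $H$ contained in the realization of $\HH$ satisfies $\PP(H\subset\HH)>0$.
\item[(ii)] Every edge of $\HH$ is contained in $J=\{j\,;\,\iota(X_j)\neq*\}$.
\item[(iii)] Every element of $\mathcal T$ is the type of $(X_j)_{j\in e}$ for some $e\in\HH$.
\item[(iv)] The points $g(X_j)$ belong to $S$ and are dense in it.
\item[(v)] If $i\neq j$ and $\langle g(X_i),g(X_j)\rangle>0$, there is a set $f$, containing neither $i$ nor $j$, such that $f\cup\{i\}$ and $f\cup\{j\}$ are edges of $\HH$.
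\end{enumerate}
Property (i) holds because there are countably many finite hypergraphs, and (ii) follows from (\ref{star}). Properties (iii) and (iv) follow from independence. For (v), condition on $X_i$ and $X_j$. For some $n$, the sections of $E_n$ at these two points meet in a set of positive measure. Among infinitely many disjoint blocks of $n-1$ other variables, one almost surely falls in that set.

Fix a realization with these five properties, and let $\mathcal U$ be the rational span of the vectors $1_e$, $e\in\HH$. By (ii), $\mathcal U\subset\Q^{(J)}$. Let $\pi:\Q^{(J)}\to\Q^{(I)}$ be the linear map sending $1_j$ to $1_{\iota(X_j)}$. It preserves totals, and $W\subset\pi(\mathcal U)$ by (iii).

We claim that $\ker\pi\subset\mathcal U$. This kernel is spanned by the vectors $1_i-1_j$ with $i,j\in J$ and $\iota(X_i)=\iota(X_j)$. For such a pair, a finite chain in $S$ joins $g(X_i)$ to $g(X_j)$, with positive scalar products between consecutive terms. By (iv), the intermediate terms can be taken of the form $g(X_l)$. By (v), each step of the chain, from an index $l$ to an index $l'$, gives $1_l-1_{l'}\in\mathcal U$. Summing proves the claim.

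\medskip
$\bullet$ \emph{Conclusion.} Let $a\in W$ be a type, of total $n$, and write $a=\pi(u)$ with $u\in\mathcal U$. Each class in the support of $a$ is then of the form $\iota(X_j)$ with $j\in J$. Choosing one such index per class gives an integer vector $b$ with $\pi(b)=a$. By the claim, $b\in\mathcal U$, say $b=\sum_{e\in H}t_e1_e$ with $H\subset\HH$ finite. For an integer $q>\max_e|t_e|$, the integer vector $b+q\sum_{e\in H}1_e$ lies in $\cone(H)$. By (i) and Lemma \ref{dup},
$$
n+q\sum_{e\in H}\card e\ \in\ \mathcal N(C).
$$
By (i) again, $\card e\in\mathcal N(C)$ for every $e\in H$. Hence $k_C$ divides $n$.\qed

\subsection{Log-concave laws}

Log-concavity is preserved by finite products and by continuous linear maps \cite{Bor74}. By inner regularity, it is also preserved by conditioning on a Borel convex set of positive measure. We shall use the following isoperimetric inequality \cite{DyF91}, \cite[Theorem 2.6]{LoS93}. If $\rho$ is a log-concave probability on a Euclidean space, with support of diameter at most $\Delta$, and if $S_0,S_1$ are Borel sets at distance at least $r>0$, then
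\begin{equation}\label{iso}
1-\rho(S_0)-\rho(S_1)\geqslant\frac r\Delta\,\min\big(\rho(S_0),\rho(S_1)\big).
\end{equation}

\noindent\textbf{Proof of Theorem \ref{logconc}:} Suppose that $C$ is periodic. Take $m\in\mathcal N(C)$, take $\varphi$ as in Theorem \ref{walk}, and put $A=\{\varphi>0\}$. By \textsf{(W$_2$)}, $\varphi$ does not vanish. By \textsf{(W$_1$)}, both signs occur among $\varphi(X_1),\dots,\varphi(X_m)$ almost surely on $\{\Xb_m\in C\}$. By symmetry, there is $\alpha\in(0,1)$ with
\begin{equation}\label{both}
\PP(\Xb_m\in C,\ X_1\in A)\geqslant\alpha,\qquad\PP(\Xb_m\in C,\ X_1\notin A)\geqslant\alpha .
\end{equation}
The law $\mu$ is convex-tight \cite[Proposition 4.2.2]{Pet11}. Replace it by its conditioning on a compact convex set $K$ of measure close to $1$. This preserves log-concavity and \textsf{(W$_1$)}, and it preserves (\ref{both}) after decreasing $\alpha$.

Choose $t>0$ with $2e^{-t/3}\leqslant\alpha/2$. The continuous linear forms generate the Borel $\sigma$-algebra. So there are a continuous linear map $T:X\to\R^d$ and a Lipschitz function $h:\R^d\to[0,1]$ such that $D=|h\circ T-1_A|$ satisfies $\int D\,d\mu\leqslant e^{-t}$. Let $\kappa>0$ bound both the Lipschitz constant of $h$ and the diameter of $T(K)$.

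Let $N\geqslant1$, and let $Y_1,\dots,Y_{m-1},Z_1,\dots,Z_N$ be independent with law $\mu$. Consider the event
$$
E=\Big\{\forall i\leqslant N\quad\frac1m(Z_i+Y_1+\dots+Y_{m-1})\in C\Big\}.
$$
By \textsf{(W$_1$)}, the $\varphi(Z_i)$ are almost surely all equal on $E$. Up to a null set, $E$ thus splits into the part $E_1$ where all the $Z_i$ lie in $A$ and the part $E_0$ where none does. Conditioning on the $Y_j$ and using (\ref{both}) and Jensen's inequality, we get $\PP(E_0)\geqslant\alpha^N$ and $\PP(E_1)\geqslant\alpha^N$. Since $e^{tD}\leqslant1+e^tD$, Markov's inequality shows that the event $R=\{\sum_iD(Z_i)\geqslant N/3\}$ satisfies
$$
\PP(R)\leqslant(2e^{-t/3})^N\leqslant(\alpha/2)^N .
$$

The event $E$ is given by a Borel convex subset of $X^{m-1+N}$. So the law $\rho$ of $(TZ_1,\dots,TZ_N)$ given $E$ is log-concave on $\R^{dN}$. Its support has diameter at most $\kappa\sqrt N$. The function $F(z_1,\dots,z_N)=N^{-1}\sum_ih(z_i)$ is $\kappa/\sqrt N$-Lipschitz, so the sets $S_0=\{F\leqslant1/3\}$ and $S_1=\{F\geqslant2/3\}$ are at distance at least $\sqrt N/(3\kappa)$. For $j=0,1$, the vector $(TZ_1,\dots,TZ_N)$ lies in $S_j$ on $E_j\setminus R$. Multiplying (\ref{iso}) by $\PP(E)$, we obtain
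$$
(\alpha/2)^N\geqslant\frac1{3\kappa^2}\big(\alpha^N-(\alpha/2)^N\big).
$$
As $\kappa$ does not depend on $N$, this is false for large $N$.\qed

\section{Complements}

\subsection{Finite dimension}

The next proposition turns the finite-dimensional criterion of \cite{Pet11} into a necessary and sufficient one. By Corollary \ref{banach}, it fails in every infinite-dimensional separable Banach space, even if all Borel affine subspaces are allowed.

\begin{Pro}
Let $\mu$ be a probability on $\R^d$ and $C$ a Borel convex set with $k_C<\infty$. There is an affine subspace $L$ such that $\mu_n(C\setminus L)=0$ for all $n$ and $k_L=k_C$. Consequently, the limit \textup{(\ref{lim})} exists for all Borel convex sets if and only if it exists for all affine subspaces.
\end{Pro}

\Proof Take $L$ of minimal dimension $r$ such that $\mu_n(C\setminus L)=0$ for all $n$, and replace $C$ by $C\cap L$. Clearly $k_L$ divides $k_C$.

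The probability proportional to $\sum_n2^{-n}\mu_n(\,\cdot\,\cap C)$ is carried by no proper affine subspace of $L$. So $r+1$ independent points drawn from it are affinely independent with positive probability. Hence there are $n_0,\dots,n_r$ such that, with positive probability, the means of consecutive blocks of these lengths are affinely independent points of $C$. The mean of all $N=n_0+\dots+n_r$ vectors then lies in the interior $O$ of $C$ relative to $L$. Thus $\mu_N(K)>0$ for some compact convex set $K\subset O$.

If $\mu_j(L)>0$, choose a compact set $R\subset L$ with $\mu_j(R)>0$. For large $q$, the set $(qNK+jR)/(qN+j)$ is contained in $O$, so that $\mu_{qN+j}(C)\geqslant\mu_N(K)^q\mu_j(R)>0$. Since $k_C$ divides $N$, it divides $j$. Hence $k_C$ divides $k_L$.\qed

\subsection{Small values of $n$}

Let $\theta(m,n)$ be the supremum of $\mu_m(C)$ over all spaces, laws and measurable convex sets with $\mu_n(C)=0$. Theorem \ref{threshold} shows that, for $m\geqslant2$,
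$$
\theta(m,n)=\Big(1-\frac1m\Big)^{m-1}\qquad\text{if }n\geqslant3m^2\text{ and }m\nmid n .
$$
We do not know the best order of magnitude that can replace $3m^2$. The condition $n>m$ is not enough, as we now show. Let $\mathrm{ex}_m(M)$ be the largest number of edges of an $m$-uniform hypergraph on $M$ vertices containing no \emph{simplex}, that is, no set of $m+1$ vertices all of whose $m$-element subsets are edges.

\begin{Pro}
For $m\geqslant2$, $\theta(m,m+1)$ is the Turán density $\lim_{M\to\infty}\mathrm{ex}_m(M)/\binom Mm$.
\end{Pro}

\Proof The mean of $m+1$ vectors is the average of the $m+1$ means obtained by omitting one of them. So if $\mu_{m+1}(C)=0$, the hypergraph $\HH_M$ almost surely contains no simplex, for every $M$. Taking the expectation of its number of edges gives $\mu_m(C)\leqslant\mathrm{ex}_m(M)/\binom Mm$.

Conversely, let $H$ be an $m$-uniform hypergraph on $\{1,\dots,M\}$ with no simplex. Let $\mu$ be uniform on the canonical basis of $\R^M$, and let $C$ be the convex hull of the vectors $1_e/m$, $e\in H$. Then $\mu_m(C)\geqslant m!\card H/M^m$. Suppose that $a/(m+1)\in C$ for an integer vector $a$. The coordinates of $a$ are at most $(m+1)/m<2$, so $a=1_S$ with $\card S=m+1$. The only representation of $1_S$ as a nonnegative combination of indicators of $m$-element sets gives weight $1/m$ to each $m$-element subset of $S$. So $S$ would be a simplex. Hence $\mu_{m+1}(C)=0$, and we let $M$ tend to infinity.\qed

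\medskip
In particular, Turán's classical construction gives $\theta(3,4)\geqslant5/9>c_3$, and finding $\theta(3,4)$ is exactly his tetrahedron problem.

\begin{thebibliography}{MoS65}

\bibitem[BaZ79]{BaZ79} R. R. Bahadur and S. L. Zabell. Large deviations of the sample mean in general vector spaces. \emph{Ann. Probab.} 7 (1979), 587--621.

\bibitem[Bor74]{Bor74} C. Borell. Convex measures on locally convex spaces. \emph{Ark. Mat.} 12 (1974), 239--252.

\bibitem[Cer07]{Cer07} R. Cerf. \emph{On Cramér's theory in infinite dimensions}. Panoramas et Synthèses 23, Société Mathématique de France, 2007.

\bibitem[Chr71]{Chr71} J. P. R. Christensen. Borel structures and a topological zero-one law. \emph{Math. Scand.} 29 (1971), 245--255.

\bibitem[DyF91]{DyF91} M. Dyer and A. Frieze. Computing the volume of convex bodies: a case where randomness provably helps. \emph{Proc. Sympos. Appl. Math.} 44 (1991), 123--169.

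\bibitem[Erd64]{Erd64} P. Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.} 2 (1964), 183--190.

\bibitem[FKS19]{FKS19} J. Fox, M. Kwan and L. Sauermann. Combinatorial anti-concentration inequalities, with applications. arXiv:1905.12142.

\bibitem[FPS03]{FPS03} Z. Füredi, O. Pikhurko and M. Simonovits. The Turán density of the hypergraph $\{abc,ade,bde,cde\}$. \emph{Electron. J. Combin.} 10 (2003), R18.

\bibitem[FrR84]{FrR84} P. Frankl and V. Rödl. Hypergraphs do not jump. \emph{Combinatorica} 4 (1984), 149--159.

\bibitem[HoJ77]{HoJ77} J. Hoffmann-J{\o}rgensen. Integrability of seminorms, the 0-1 law and the affine kernel for product measures. \emph{Studia Math.} 61 (1977), 137--159.

\bibitem[Kec95]{Kec95} A. S. Kechris. \emph{Classical descriptive set theory}. Springer, 1995.

\bibitem[KLP24]{KLP24} N. Kam\v{c}ev, S. Letzter and A. Pokrovskiy. The Turán density of tight cycles in three-uniform hypergraphs. \emph{Int. Math. Res. Not.} (2024).

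\bibitem[LoS93]{LoS93} L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms} 4 (1993), 359--412.

\bibitem[MoS65]{MoS65} T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. \emph{Canad. J. Math.} 17 (1965), 533--540.

\bibitem[Pet11]{Pet11} P. Petit. Cramér's theorem in measurable locally convex spaces. arXiv:1103.4416, version dated March 17, 2011.

\bibitem[Pet19]{Pet19} P. Petit. A linear version of Dawson-Gärtner theorem. Applications to Cramér's theory. arXiv:1909.02785.

\bibitem[Rog61]{Rog61} B. A. Rogozin. An estimate for concentration functions. \emph{Theory Probab. Appl.} 6 (1961), 94--97.

\bibitem[San24]{San24} M. Sankar. The Turán density of 4-uniform tight cycles. arXiv:2411.01782.

\end{thebibliography}

\end{document}
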